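\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{theorem}{section}

\title[A Parity Proof of the Structure Theorem]{A Parity Proof of the Structure Theorem for $k$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real symmetric $n\times n$ matrix is $k$-\emph{locally PSD} if each of its $k\times k$ principal submatrices is positive semidefinite. Blekherman, Dey, Shu and Sun classified the invertible matrices of this kind whose $k\times k$ principal minors all vanish. For $2<k<n-1$ and for $(n,k)=(4,2)$, there is only one, up to diagonal congruence. We give a short proof of this structure theorem. A parity count on the four triangles of a tetrahedron determines every Schur complement of size $n-k+2$, and these determine the inverse matrix. This replaces the double induction, the enumeration of $64$ matrices and the Ramsey argument of the original proof. We also derive the minimum eigenvalue bound of the same authors from Newton's inequalities.
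\end{abstract}

\maketitle

\section{Introduction}

\subsection{$k$-Locally positive semidefinite matrices}

A large semidefinite program can be relaxed by requiring only small principal submatrices to be positive semidefinite (PSD). This leads to the cone $\mathcal{S}^{n,k}$ of $k$-\emph{locally PSD} matrices, that is, real symmetric $n\times n$ matrices whose $k\times k$ principal submatrices are PSD.

Blekherman, Dey, Shu and Sun~\cite{BDSS} observed that the eigenvalue vector of such a matrix lies in the hyperbolicity cone of the $k$th elementary symmetric polynomial. It lies on the boundary exactly when every $k\times k$ principal minor is zero, and the matrix is then called \emph{locally singular}. Their structure theorem describes the invertible locally singular matrices. They use it to show that the hyperbolicity cone is in general larger than the set of eigenvalue vectors. It has since been applied to extreme rays of $\mathcal{S}^{n,k}$ in~\cite{BNP}, and the spectra of the matrices it describes are characterized in~\cite{ABDLR}.

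The proof in~\cite{BDSS} begins by checking $64$ matrices for $(n,k)=(4,2)$. One induction then treats $k=n-2$. A second treats $k=3$ in three cases, one of which uses the Ramsey bound $R(3,3)\le 6$. A double induction covers the remaining values. \emph{Our aim is a direct argument that treats all $2<k<n-1$ at once.}

\subsection{The parity argument}

Eliminating $k-2$ indices from an invertible locally singular matrix leaves, after scaling, a matrix with entries $\pm1$. The product of these entries around a triangle records whether a principal minor of size $k+1$ vanishes. Our key observation is that this product depends only on the set of $k+1$ indices involved, and not on which of them were eliminated. Parity then forces all the products to agree.

Several ingredients come from earlier work. Schur complements are used in~\cite{BDSS}, and so is the passage to the inverse matrix, in the case $k=n-2$. The sign normalization in Lemma~\ref{lem:triangle} is standard. It appears in~\cite{BDSS} and in work of Mart\'inez-Rivera~\cite[Proposition 2.5 and Theorem 2.6]{MR}, who also applies it to Schur complements and inverses to decide which principal minors vanish. The four-triangle identity is the defining property of a two-graph~\cite{Seidel}. Given Lemma~\ref{lem:pd}, the conclusion of Lemma~\ref{lem:parity} can also be deduced from results of Butler et al.~\cite[Theorems 2.3 and 2.15]{Butler} on patterns of vanishing principal minors.

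The theorem itself has a forerunner in distance geometry. Blumenthal and Thurman~\cite{BT} studied semimetric spaces that do not embed in the unit sphere of $\R^{k-1}$, although every $k$ of their points do. They showed that if there are at least $k+2$ points and no antipodal pair, then every distance has cosine $\pm\frac1{k-1}$. For $k\ge3$ this contains the essence of the structure theorem. We quote their result from memory and have not been able to examine its proof. Our proofs do not rely on any of the results cited in this subsection.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$, and $\Sym_n$ for the real symmetric $n\times n$ matrices. The principal submatrix of $M$ indexed by $S$ is $M|_S$, the smallest eigenvalue of $M$ is $\lambda_1(M)$, and $J$ is the all ones matrix. Let $E(m,\gamma)\in\Sym_m$ have diagonal entries $1$ and off-diagonal entries $\gamma$. For $\ell\ge2$, put
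\[
G(m,\ell)=E\Big(m,-\frac1{\ell-1}\Big)=\frac{1}{\ell-1}(\ell I-J).
\]

Matrices $A$ and $B$ are \emph{diagonally congruent}, written $A\sim B$, if $B=DAD$ for an invertible real diagonal matrix $D$. This equivalence relation passes to principal submatrices and to inverses, and it does not change which principal minors vanish. Also, $A\sim tA$ for $t>0$.

Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} discusses the reach of the method. Section~\ref{sec:pre} collects the textbook facts that we need. The proofs are in Sections~\ref{sec:struc} and~\ref{sec:eig}.

\section{Main results}\label{sec:main}

\subsection{The structure theorem}

Our main contribution is a new proof of the following result.

\begin{theorem}[{\cite[Theorem 2.3]{BDSS}}]\label{thm:struc}
Let $2<k<n-1$ or $(n,k)=(4,2)$. If $M\in\mathcal{S}^{n,k}$ is invertible and all its $k\times k$ principal minors are zero, then $M\sim G(n,k)$.
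\end{theorem}

\subsection{The minimum eigenvalue bound}

The same matrix is extremal for the minimum eigenvalue. Recall that a matrix norm $F$ is \emph{unitarily invariant} if $F(UAV)=F(A)$ for all unitary $U$ and $V$.

\begin{theorem}[{\cite[Theorem 2.1]{BDSS}}]\label{thm:eig}
Let $2\le k\le n$, and let $F$ be the trace or a unitarily invariant norm. If $M\in\mathcal{S}^{n,k}$ and $F(M)=1$, then
\[
\lambda_1(M)\ge\frac{\lambda_1(G(n,k))}{F(G(n,k))}.
\]
The bound is attained by $G(n,k)/F(G(n,k))$.
\end{theorem}

This result is independent of Theorem~\ref{thm:struc}. For completeness, we include a proof that avoids the convexity of hyperbolicity cones. We claim no novelty for this use of Newton's inequalities, which is routine in the study of Hessian equations. The trace case corresponds to the Ricci curvature estimate of Guan, Viaclovsky and Wang~\cite{GVW}.

\section{Conclusions and open questions}\label{sec:conclusion}

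The proof explains the range $2<k<n-1$. The parity count takes place in a set of $k+2$ indices. Such a set exists when $k<n-1$, and it has the five elements that the count requires when $k>2$.

We leave two questions about the method open. Can it be adapted to singular matrices, where minors of size $k-1$ may vanish and the scaling to $\pm1$ entries may fail? And what remains of it for complex Hermitian matrices, where the product around a triangle can be any number of modulus one?

\section{Preliminaries}\label{sec:pre}

\subsection{Linear algebra}

Let $M\in\Sym_n$, and let $R\subsetneq[n]$ be such that $M|_R$ is invertible. The \emph{Schur complement}
\[
M/R=M|_{R^c}-M_{R^c,R}\,(M|_R)^{-1}M_{R,R^c}
\]
is a symmetric matrix indexed by $R^c$. We use two standard identities, which can be found in~\cite{Zhang}.

\begin{theorem}[Schur complement identities]
For every $S\subseteq R^c$,
\begin{equation}\label{eq:det}
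\det\big((M/R)|_S\big)=\frac{\det(M|_{R\cup S})}{\det(M|_R)}.
\end{equation}
If $M$ is invertible, then so is $M/R$, and
\begin{equation}\label{eq:block}
(M/R)^{-1}=(M^{-1})|_{R^c}.
\end{equation}
\end{theorem}

In size $m$ we have $J^2=mJ$, and so $(\ell I-J)\big((m-\ell)I-J\big)=\ell(m-\ell)I$. Hence
\begin{equation}\label{eq:Ginv}
G(m,\ell)^{-1}\sim G(m,m-\ell)\qquad\text{for }2\le\ell\le m-2.
\end{equation}

\subsection{Elementary symmetric polynomials}

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$. The following classical result~\cite{HLP} is used only in Section~\ref{sec:eig}.

\begin{theorem}[Newton's inequalities]\label{thm:newton}
Let $\mu\in\R^m$ and $p_j=e_j(\mu)/\binom mj$. Then $p_{j-1}p_{j+1}\le p_j^2$ for $1\le j\le m-1$.
\end{theorem}

\section{Proof of the structure theorem}\label{sec:struc}

\subsection{Proof roadmap}

Throughout this section, $M$ satisfies the hypotheses of Theorem~\ref{thm:struc}. We first show that its small principal submatrices are positive definite, and that diagonal congruence to $E(m,\gamma)$ can be tested three indices at a time. For $k>2$, parity then gives $M/R\sim G(n-k+2,2)$ whenever $|R|=k-2$, from which we read off $M^{-1}$. The case $(4,2)$ takes one determinant.

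\subsection{Small submatrices}

\begin{lemma}\label{lem:pd}
If $|R|<k$, then $M|_R$ is positive definite.
\end{lemma}

\begin{proof}
The matrix $M|_R$ is PSD. Suppose that $x\in\R^n$ is supported on $R$ and $x^\top Mx=0$. Given $j\in[n]$, choose a $k$-set $S\supseteq R\cup\{j\}$. The matrix $M|_S$ is PSD and its quadratic form vanishes at $x|_S$, so $x|_S$ is in its kernel. In particular $(Mx)_j=0$. As $j$ was arbitrary, $Mx=0$, and so $x=0$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $A\in\Sym_m$ with $m\ge3$, and let $\gamma\ne0$. Then $A\sim E(m,\gamma)$ if and only if, for all distinct $a,b,c$,
\[
A_{aa}>0,\qquad A_{ab}^2=\gamma^2A_{aa}A_{bb},\qquad
A_{ab}A_{bc}A_{ca}=\gamma^3A_{aa}A_{bb}A_{cc}.
\]
In particular, if $A|_S\sim E(3,\gamma)$ for every $3$-set $S$, then $A\sim E(m,\gamma)$.
\end{lemma}

\begin{proof}
The conditions hold for $E(m,\gamma)$ and are invariant under diagonal congruence. Conversely, assume that they hold, and scale $A$ to have unit diagonal. Its off-diagonal entries are then $\pm\gamma$. Negating row and column $b$ where necessary, we arrange that $A_{1b}=\gamma$ for all $b>1$. The last condition with $a=1$ now gives $A_{bc}=\gamma$ for all distinct $b,c>1$.
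\end{proof}

\subsection{Structure theorem when $2<k<n-1$}

For each $(k+1)$-set $T\subseteq[n]$, define
\[
\eps(T)=\begin{cases}
+1&\text{if }\det(M|_T)=0,\\
-1&\text{otherwise.}
\end{cases}
\]

Let $|R|=k-2$. By Lemma~\ref{lem:pd} and~\eqref{eq:det}, the matrix $M/R$ is defined, its diagonal is positive, and its $2\times2$ principal minors are zero. Scaling it to have unit diagonal therefore gives a matrix $A^R\sim M/R$ with all entries $\pm1$. For distinct $a,b,c\notin R$, we have
\[
\det\big(A^R|_{\{a,b,c\}}\big)=2\big(A^R_{ab}A^R_{bc}A^R_{ca}-1\big).
\]
By~\eqref{eq:det}, this is zero exactly when $M|_{R\cup\{a,b,c\}}$ is singular. In other words,
\begin{equation}\label{eq:sign}
A^R_{ab}A^R_{bc}A^R_{ca}=\eps\big(R\cup\{a,b,c\}\big).
\end{equation}

\begin{lemma}\label{lem:parity}
The function $\eps$ is constant.
\end{lemma}

\begin{proof}
Let $U\subseteq[n]$ have $k+2$ elements, and put $\eps_a=\eps(U\setminus\{a\})$ for $a\in U$. Given distinct $a,b,c,d\in U$, take $R=U\setminus\{a,b,c,d\}$. By~\eqref{eq:sign}, the signs $\eps_a,\eps_b,\eps_c,\eps_d$ are the products of the entries of $A^R$ around the four triangles in $\{a,b,c,d\}$. Each of the six edges lies in exactly two of these triangles, so
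\[
\eps_a\eps_b\eps_c\eps_d=1.
\]
Now let $a,a'\in U$. Since $|U|\ge5$, there are distinct $b,c,d\in U\setminus\{a,a'\}$, and then $\eps_a=\eps_b\eps_c\eps_d=\eps_{a'}$. Thus $\eps(T)$ does not change when one element of $T$ is exchanged for another index. Any two $(k+1)$-sets are joined by a sequence of such exchanges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struc} for $2<k<n-1$]
Put $m=n-k+2\ge4$, write $\eps$ for the constant in Lemma~\ref{lem:parity}, and let $R$ be any $(k-2)$-set. By~\eqref{eq:sign} and Lemma~\ref{lem:triangle}, we have $M/R\sim E(m,\eps)$. Since $M/R$ is invertible and $E(m,1)=J$ is not, $\eps=-1$. That is, $M/R\sim G(m,2)$. By~\eqref{eq:block} and~\eqref{eq:Ginv},
\[
(M^{-1})|_{R^c}=(M/R)^{-1}\sim G(m,m-2)=G(m,n-k).
\]
Here $R^c$ is an arbitrary $m$-set, so every $3\times3$ principal submatrix of $M^{-1}$ is diagonally congruent to $G(3,n-k)$. Lemma~\ref{lem:triangle} gives $M^{-1}\sim G(n,n-k)$, and~\eqref{eq:Ginv} gives $M\sim G(n,k)$.
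\end{proof}

\subsection{Structure theorem when $(n,k)=(4,2)$}

The diagonal of $M$ is positive by Lemma~\ref{lem:pd}, and its $2\times2$ principal minors are zero. So $M\sim A$ for a $\pm1$ matrix $A$ whose diagonal and first row consist of ones. Subtracting the first row from the others, we find
\[
\det A=2(A_{23}-1)(A_{24}-1)(A_{34}-1).
\]
This is nonzero, so $A_{23}=A_{24}=A_{34}=-1$. Negating the first row and column turns $A$ into $G(4,2)$. This completes the proof of Theorem~\ref{thm:struc}. \qed

\section{Proof of Theorem~\ref{thm:eig}}\label{sec:eig}

The matrix $G=G(n,k)$ has the eigenvalue $-\frac{n-k}{k-1}$ once and the eigenvalue $\frac{k}{k-1}$ with multiplicity $n-1$. The same formula shows that $G(k,k)$ is PSD. Hence $G/F(G)$ lies in $\mathcal{S}^{n,k}$ and attains the bound.

The inequality is clear if $M$ is PSD, so assume that $t=-\lambda_1(M)>0$. This forces $k<n$. Let $\mu\in\R^{n-1}$ list the other eigenvalues of $M$, and let $s$ be their mean. For $1\le j\le k$, the $j\times j$ principal minors of $M$ are nonnegative, and their sum is
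\[
e_j(-t,\mu)=e_j(\mu)-t\,e_{j-1}(\mu).
\]
So $e_0(\mu),\dots,e_k(\mu)$ are all positive, and Theorem~\ref{thm:newton} gives $p_k/p_{k-1}\le p_1/p_0=s$. Therefore
\[
t\le\frac{e_k(\mu)}{e_{k-1}(\mu)}=\frac{n-k}{k}\cdot\frac{p_k}{p_{k-1}}\le\frac{n-k}{k}\,s,
\]
which says that $s\ge s_0:=\frac{kt}{n-k}$.

The function $f(x)=F(\diag(x))$ is convex and invariant under permutations. Moreover, $u\mapsto f(-t,u,\dots,u)$ is nondecreasing for $u\ge0$. This is clear for the trace, and for a norm it holds because the function is convex and even. Averaging over the permutations of $\mu$, we obtain
\[
1=f(-t,\mu)\ge f(-t,s,\dots,s)\ge f(-t,s_0,\dots,s_0)=\frac{(k-1)\,t}{n-k}\,F(G).
\]
This rearranges to $-t\ge\lambda_1(G)/F(G)$. \qed

\end{document}
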